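# IRREGULAR CALENDAR EFFECTS IDENTIFY THE POPULATION HIDDEN BY DEPENDENT TRUNCATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Right-truncated data determine the survival distribution of each onset cohort only up to a factor. We show that these factors, the onset distribution and the truncation probability are identifiable when all hazards are multiplied by a nowhere Lipschitz function of calendar time. Each individual may have an unobserved smooth hazard curve, related arbitrarily to onset time. The calendar effect may be unknown, provided the curves vanish at onset. We also find minimax rates for cohorts whose onset precedes a fixed date before the end of the study. If the smooth curves are shared within cohorts, the rate is an explicit function of a modulus of smoothness of the calendar effect. Under a nondegeneracy condition, it is attained without knowing that effect. If the smooth curves vary freely between two positive bounds, and the calendar effect is known and uniformly rough, the rate is a power of $\log n$, whose exponent we determine.

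KEYWORDS. Calendar effect, dependent truncation, frailty, identifiability, minimax rate, reporting delay, truncation probability.

AMS SUBJECT CLASSIFICATION: Primary 62N02, Secondary 62G20.

SHORT TITLE. Calendar Effects and Truncation.

## 1. INTRODUCTION

In a retrospective study, an individual with onset time $X^*$ and event time $Y^*$ is recorded only if $Y^*\le t$. Data on incubation periods, reporting delays and insurance claims arise in this way. One wants the distribution of the survival time $S^*=Y^*-X^*$, the onset distribution, and the proportion $p$ of the population that has been seen. Even if $S^*$ and $X^*$ are independent, the first of these is determined only up to a factor (Lagakos *et al.*, 1988; Kalbfleisch and Lawless, 1989).

Cheng, Hall and Yang (2007), referred to below as CHY, asked what can be recovered without independence. They found one unidentified factor for each onset time. In analysing right-truncated cancer data they replaced these factors by working values, computed under independence. Their reason for expecting dependence was that treatment changes over calendar time.

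We show that such changes can supply the missing factors. Suppose all hazards double on some date. The rate of recorded events doubles, and its logarithm then bends downwards, because the unrecorded population is being used up faster. The bend measures the size of that population, and no smooth drift in the hazards can imitate it. We develop this observation into three results.

First, let each individual have hazard $A(y)b(y)$ at date $y$, where $A$ is a smooth random curve and $b$ is nowhere Lipschitz. No form is imposed on the joint law of $A$ and $X^*$. Then $p$, the onset distribution and all the missing factors are identifiable if $b$ is known. They remain identifiable for unknown $b$ if hazards vanish at onset (Theorem 1).

Secondly, consider onsets before a date $t_0<t$, and suppose $A$ is determined by onset time and has $r$ derivatives. For every known $b$ bounded away from zero and infinity we find the minimax rate up to a constant. Under a nondegeneracy condition, an estimator that does not use $b$ attains the same rate (Theorem 3). In our examples the exponent approaches $1/2$ as $r$ grows.

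Thirdly, for the same onsets, let $A$ be any random curve with two bounded derivatives and values in $[\alpha_0,\alpha_1]$, and let $b$ be known with uniform roughness index $H$. The minimax error for $p$ is then $(\log n)^{-\gamma+o(1)}$ (Theorem 4), where

$$\gamma=\log\frac{\sqrt{\alpha_1}+\sqrt{\alpha_0}}{\sqrt{\alpha_1}-\sqrt{\alpha_0}}\Big/\log\frac{2}{1-H}\,.\tag{1.1}$$

Existing treatments of dependent truncation specify a copula family (Chaieb *et al.*, 2006) or a transformation (Chiou *et al.*, 2019), or explain the dependence through measured covariates or proxies (Wang *et al.*, 2024, 2025). Finkelstein *et al.* (1993) fitted proportional hazards to right-truncated data. The model closest to ours is that of Crevecoeur *et al.* (2019), who predicted hidden events from parametric calendar effects and a parametric delay law. In our setting the delay law may change nonparametrically from cohort to cohort.

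Inferring population size from depletion is the classical catch-effort idea (DeLury, 1947). Berchenko (2026) studied how nuisance structure alters its rates, and Link (2003) showed how heterogeneity defeats identification of population size. Identification through irregularity was used in deconvolution by Delaigle and Hall (2016). Brinch (2007) used time-varying covariates to identify untruncated mixed hazard models. Our separation of rough and smooth terms adapts ideas from controlled paths (Gubinelli, 2004; Hairer and Pillai, 2013). The use of polynomial approximation follows work on unseen species (Wu and Yang, 2019).

Identifiability is treated in section 2, estimators in section 3 and convergence rates in section 4. The appendices prove the rates.

## 2. IDENTIFIABILITY ISSUES

**2.1. Model and definitions.** Let $0<X^*<Y^*$ and $X^*\le t$, and put $p=P(Y^*\le t)$. Let $(X,Y)$, with density $f$, have the law of $(X^*,Y^*)$ given $Y^*\le t$, and put $S=Y-X$. The data are $n$ independent copies of $(X,Y)$. Define

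$$M(x)\,dx=p^{-1}P(X^*\in dx,\,Y^*>t),\qquad V(x,y)=\int_y^t f(x,u)\,du,\qquad R=M+V.$$

The hazard of cohort $x$ at date $y$ is $\lambda=f/R$. For $s\le t-x$,

$$p^{-1}=1+\int M,\qquad f_{X^*}=p\,(f_X+M),\qquad F_{S^*|X^*}(s|x)=\frac{f_X(x)}{f_X(x)+M(x)}\,F_{S|X}(s|x).\tag{2.1}$$

The last ratio is the factor for which CHY used a working value. Every integrable $M\ge0$ is compatible with a given $f$, so the problem is to determine $M$. Statements about identification of $M$ are meant almost everywhere.

In the *individual model*, given $X^*$ and a positive random curve $A$, the variable $Y^*$ has hazard $A(y)b(y)$ on $(X^*,t]$. We assume that:

- $b$ is measurable and bounded away from zero and infinity;
- $X^*$ has a positive density on $(0,t)$;
- $A$ is bounded by a nonrandom constant, and for each $\delta>0$ so are $|A'|$ and the Lipschitz constant of $A'$ on $[X^*+\delta,t]$.

Otherwise the law of $(X^*,A)$ is arbitrary. We say that *hazards vanish at onset* if $A(y)\le e(y-X^*)$ for a nonrandom function $e$ with $e(0+)=0$. This is typical of incubation periods.

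Put

$$m_k(x,y)=p^{-1}f_{X^*}(x)\,E\Big\{A(y)^k\exp\Big(-\int_x^yAb\Big)\,\Big|\,X^*=x\Big\},$$

and define $v_k$ in the same way with $kA^{k-1}A'$ in place of $A^k$. Then

$$m_0=R,\qquad f=b\,m_1,\qquad \partial_y m_k=v_k-b\,m_{k+1}.\tag{2.2}$$

Both $m_k$ and $v_k$ are locally Lipschitz in $y\in(x,t]$.

**2.2. One abrupt change.** Let $b$ equal $1$ before a date $t_1>x$, and an unknown $\theta\ne1$ afterwards. By (2.2), $\log f(x,\cdot)$ jumps by $\log\theta$ at $t_1$, and its derivative jumps by $(1-\theta)m_2/m_1$. Hence $m_1^2/m_2$ is identifiable at $(x,t_1)$.

If the cohort is homogeneous, this ratio equals $R(x,t_1)$, which gives $M(x)$. In general it is a lower bound for $R(x,t_1)$, like that of Chao (1987). Persistent irregularity reveals the higher moments as well.

**2.3. Identification under arbitrary heterogeneity.** Call $b$ *nowhere Lipschitz* if on no interval does it agree almost everywhere with a Lipschitz function.

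**Theorem 1.** *In the individual model, let $b$ be nowhere Lipschitz. Suppose either that $b$ is known, or that $b$ is unknown and the model requires hazards to vanish at onset. Then $M$, and hence each quantity in (2.1), is identifiable. If instead $b$ is Lipschitz on $[0,t]$, then $p$ is not identifiable in either case.*

*Proof.* We use the following fact, which holds because $b=(bu)/u$ near any point where $u\neq0$:

$$\text{if $u$ and $bu$ are both locally Lipschitz on an interval, then $u=0$ there.}\tag{2.3}$$

Let a second structure, marked by tildes, produce the same $f$.

Suppose first that $b$ is unknown. For almost every $x$, the ratio $w=\tilde b/b$ equals $m_1/\tilde m_1$ on $(x,t]$. It is therefore locally Lipschitz, and (2.2) gives

$$(\log w)'=\frac{v_1}{m_1}-\frac{\tilde v_1}{\tilde m_1}-b\,u(x,\cdot),\qquad u=\frac{m_2}{m_1}-w\,\frac{\tilde m_2}{\tilde m_1}.$$

Subtract this identity at two values $x,x'$ and apply (2.3). This shows that $u(x,y)=u(x',y)$ for $y>\max(x,x')$. However,

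$$|u(x',y)|\le e(y-x')+w(y)\,\tilde e(y-x')\to0\quad\text{as }x'\uparrow y.$$

Thus $u=0$, and $w'$ is locally Lipschitz. Replacing $(\tilde A,\tilde b)$ by $(w\tilde A,b)$ preserves (2.2) and the Lipschitz properties stated after it. In both cases we may therefore take $\tilde b=b$.

Now $m_1=\tilde m_1$. If $m_k=\tilde m_k$, then $b\,(m_{k+1}-\tilde m_{k+1})=v_k-\tilde v_k$, so $m_{k+1}=\tilde m_{k+1}$ by (2.3). The numbers $m_k(x,y)$ are the moments of a finite measure $\mu$ on a bounded subset of $(0,\infty)$. Those with $k\ge1$ determine $\alpha\,\mu(d\alpha)$, and hence $\mu$. Therefore $M(x)=m_0(x,t)=\tilde M(x)$.

Finally, let $b$ be Lipschitz and take $d>0$. By (2.2), the homogeneous curves $\tilde A=m_1/\{m_0+d\,m_0(x,x)\}$ satisfy the assumptions of the model. They produce the same $f$, with $p$ replaced by $p/(1+d)$. ∎

**2.4. Homogeneous cohorts.** For the rest of the paper, except in section 2.5, fix $t_0<t$ and condition on $X^*\le t_0$. Every cohort is then followed throughout $I=[t_0,t]$. Fix an integer $r\ge2$. Write $W^r$ for the $L^2$ Sobolev space on $I$, and $\|\cdot\|_r$ for its norm.

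The *cohort model* requires that on $[0,t_0]\times I$, for some constant $C$,

$$\begin{gathered}\lambda(x,y)=a(x,y)\,b(y),\qquad C^{-1}\le a,\ b,\ R(\cdot,t_0)\le C,\\ \|a(x,\cdot)\|_r\le C,\qquad \|a(x,\cdot)-a(x',\cdot)\|_r\le C|x-x'|.\end{gathered}\tag{2.4}$$

No form is imposed on $a$, no smoothness on the onset density, and no model on events before $t_0$. Put

$$B(y)=\int_{t_0}^yb,\qquad \Lambda(x,y)=\int_{t_0}^ya(x,\cdot)\,dB,\qquad Q=e^{-\Lambda}.$$

In this model an observable condition replaces the vanishing of hazards at onset.

**Theorem 2.** *Assume (2.4), with $a$, $b$ and $C$ unknown. Suppose that $b$ belongs to $W^{r-1}$ on no subinterval of $I$. Then $M$ is identifiable if and only if $X$ and $Y$ are dependent given $Y>t_0$.*

*Proof.* If they are independent, $f$ factorises on $[0,t_0]\times I$. Every positive multiple of $V(\cdot,t_0)$ is then an admissible $M$, with $a=1$.

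If they are dependent, the curves $a(x,\cdot)$ are not all equal. For each $x_1$ there is thus a set of $x_2$, of positive measure, with $a_1\not\equiv a_2$. Here subscripts denote evaluation at $x_1$ and $x_2$.

Let $u=\Phi(w,Q_1,Q_2)$, with $\Phi$ smooth and $w$ a vector of functions in $W^r$. Then

$$u'=\Phi_w\cdot w'+b\,u^\circ,\qquad u^\circ=-\sum_ia_iQ_i\,\partial\Phi/\partial Q_i.$$

We claim that $u\in W^r$ forces $u^\circ=0$. Near a point where $u^\circ\ne0$ we can solve for $b$. If $b\in W^k$ there, with $0\le k\le r-2$, then $Q_i\in W^{k+1}$ and so $b\in W^{k+1}$. Induction contradicts the hypothesis on $b$.

It follows that the three functions

$$a_1Q_2,\qquad a_2Q_1,\qquad a_1-a_2\tag{2.5}$$

are linearly independent. Indeed, applying the claim to a vanishing combination with coefficients $c_1,c_2,c_3$ gives $c_1Q_2+c_2Q_1=0$. Applying it again gives $c_1a_2Q_2+c_2a_1Q_1=0$. At a point where $a_1\ne a_2$ these equations force $c_1=c_2=0$, and then $c_3=0$.

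A second structure with the same $f$ has $\tilde M=M+d\,R(\cdot,t_0)$ for some function $d$, and $\tilde\lambda=\lambda Q/(Q+d)$. Hence

$$\log\frac{Q_1}{Q_1+d_1}-\log\frac{Q_2}{Q_2+d_2}=\log\frac{\tilde a_1a_2}{a_1\tilde a_2}\in W^r.$$

The claim now gives $d_1a_1Q_2-d_2a_2Q_1+d_1d_2(a_1-a_2)=0$. Thus $d(x_1)=0$ for almost every $x_1$. ∎

**2.5. Left truncation.** The same principle applies to the prevalent-cohort model of CHY, where one observes $X^*\le t<Y^*$. Let the hazard be $a(x,y)c(x)$, with $\log a$ and $\log f_{X^*}$ Lipschitz. Let $c$ be unknown, nowhere Lipschitz, and bounded away from zero and infinity.

Follow-up identifies the hazard after $t$. It therefore identifies $c$ up to a Lipschitz factor, which can be absorbed into $a$. Now

$$\log f_X(x)=\log\{f_{X^*}(x)/P(Y^*>t)\}-c(x)\int_x^ta(x,y)\,dy,$$

so (2.3) identifies the integral. This determines $P(Y^*>t\,|\,X^*=x)$ and $P(Y^*>t)$. By formula (2.10) of CHY it also determines $F_{S^*}(s)$ for $s\ge t$. We do not study rates for this design.

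## 3. METHODOLOGY

**3.1. Outline.** In the cohort model, the hazard ratio of two cohorts is smooth, because $b$ cancels. If the ratio is computed from wrong values of $M$, it inherits the irregularity of $B$. The empirical distribution of $Y$ displays that same irregularity. We therefore choose $M$ so that high-order differences of the estimated ratio are uncorrelated with those of the empirical distribution.

Put $h=n^{-1/(2r)}$, and for a function $u$ on $I$ let

$$\Delta u(y,\delta)=\sum_{j=0}^r(-1)^{r-j}\binom rj u(y+j\delta),\qquad 0<\delta<h,\quad t_0\le y\le t-r\delta.$$

Norms $\|\cdot\|$ and inner products of such differences refer to the measure $h^{-1}dy\,d\delta$. For functions on $I$, $\|\cdot\|$ is the ordinary $L^2$ norm.

**3.2. Estimators in the cohort model.** Take three disjoint subsamples whose sizes are independent Poisson variables with mean $\nu=n/4$. If the sizes sum to more than $n$, or if $\hat\omega$ below is zero, put $\hat M=0$.

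From the first subsample compute $\hat W(y)=\nu^{-1}\#\{Y_i>y\}$ and $\hat\omega=\|\Delta\hat W\|$. Define

$$(\mathcal Lu)(z)=\hat\omega^{-2}\big\langle 1_{\{y\le z\}}\Delta\hat W,\ \Delta u\big\rangle,\qquad |\mathcal Lu|^2=(\mathcal Lu)(t)^2+\int_I(\mathcal Lu)^2 .$$

Divide $[0,t_0]$ into $2L$ strips of equal width $\eta$, where $L=\lceil n^{1/2}\hat\omega\rceil$. Pair strip $j$ with strip $j+L$.

Label the strips in a pair $1$ and $2$. From the second subsample, let $\hat V_i(y)$ be $(\nu\eta)^{-1}$ times the number of points in strip $i$ with $Y>y$. Divide $I$ into $\lceil n^{1/2}\rceil$ equal cells. From the third subsample, let $N_i(y)$ count the points in strip $i$ and in the cell containing $y$. Put

$$\hat G=\frac{N_1}{1+N_2},\qquad \hat\Gamma_\mu=\hat G\,\frac{\mu_2+\hat V_2}{\mu_1+\hat V_1}.\tag{3.1}$$

The values of $\hat M$ on the two strips minimise $|\mathcal L\hat\Gamma_\mu|$ over $\mu\in\mathcal M^2$, where $\mathcal M=[(2C)^{-1}e^{-C^2t},\,2C]$. This uses $r$ and $C$, but not $b$.

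If $b$ is known, we may instead treat each strip alone, with

$$\hat G=N_1\Big/\Big(\nu\eta\int_{\rm cell}b\Big),\qquad \hat\Gamma_\mu=\hat G/(\mu+\hat V_1),\qquad \mu\in\mathcal M.\tag{3.2}$$

In either case, with $\hat F_X$ and $\hat F_S$ denoting empirical distribution functions, put

$$\hat p=\Big(1+\int\hat M\Big)^{-1},\qquad \hat F_{X^*}(x)=\hat p\Big\{\hat F_X(x)+\int_0^x\hat M\Big\},\qquad \hat F_{S^*}=\hat p\,\hat F_S .$$

The last formula is used for $s\le t-t_0$, where $F_{S^*}=pF_S$.

**3.3. An estimator under heterogeneity.** Fix $b$, $C>0$ and $0<\alpha_0<\alpha_1$. Let $\mathcal H$ be the class of laws under which individuals with $Y^*>t_0$ have hazard $Ab$ on $I$. Here $\alpha_0\le A\le\alpha_1$, and both $|A'|$ and the Lipschitz constant of $A'$ are at most $C$.

Choose a member of $\mathcal H$ that minimises, to within $n^{-1}$, the Kolmogorov distance between its law of $Y$ and the empirical law. Let $\check p$ be its value of $p$.

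## 4. THEORETICAL PROPERTIES

Let $\mathcal P(b,C)$ be the class of laws satisfying (2.4), and define

$$\varepsilon_n(b)=\big(1+n^{1/2}\|\Delta B\|\big)^{-1}.$$

The probability measure $\pi_n(J)=\|1_{\{y\in J\}}\Delta B\|^2/\|\Delta B\|^2$ records where $b$ is irregular. Let $\mathcal P_n(b,C)$ be the subclass in which, for every $x_1\le t_0/2$ and for $x_2=x_1+t_0/2$,

$$\text{the Gram matrix of (2.5) in $L^2(\pi_n)$ has least eigenvalue at least $C^{-1}$.}\tag{4.1}$$

If $\Delta B=0$, the condition is omitted. It is a quantitative form of the linear independence used in Theorem 2.

**Theorem 3.** *There are constants $K$ and $n_0$, depending only on $C,r,t_0,t$, such that the following hold for every $b$.*

*(i) The estimators based on (3.1), which do not use $b$, satisfy*

$$E\Big\{|\hat p-p|+\sup_x|\hat F_{X^*}(x)-F_{X^*}(x)|+\sup_{s\le t-t_0}|\hat F_{S^*}(s)-F_{S^*}(s)|\Big\}\le K\varepsilon_n(b)$$

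*throughout $\mathcal P_n(b,C)$.*

*(ii) The estimators based on (3.2) satisfy the same bound throughout $\mathcal P(b,C)$.*

*(iii) If $n\ge n_0$ and $\mathcal P(b,C/2)$ is nonempty, every estimator of $p$, even one using $b$, has maximal mean absolute error at least $K^{-1}\varepsilon_n(b)$ over $\mathcal P(b,C)$. The same holds with $\mathcal P_n$ in place of $\mathcal P$.*

By (A.1) below and weak compactness, $h^{-r}\|\Delta B\|$ is bounded along a subsequence exactly when $B\in W^r$. Thus $\varepsilon_n(b)\to0$ if and only if $b\notin W^{r-1}$.

If $b$ is a nonconstant step function, then $\|\Delta B\|\asymp h^{3/2}$, and

$$\varepsilon_n\asymp n^{-1/2+3/(4r)}.$$

The measures $\pi_n$ concentrate on the jump dates. Condition (4.1) holds, for some $C$ and all large $n$, if for each $x_1$ the functions (2.5) are linearly independent on the set of those dates. This requires at least three jumps.

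Next let $b(y)={\rm const.}+\sum_k2^{-kH}\cos(2^ky)$, with $0<H<1$. The norm equivalence for lacunary series (Zygmund, 1959, Chapter V) gives $\|1_{\{y\in J\}}\Delta B\|\asymp h^{1+H}$ on every interval $J$. Hence

$$\varepsilon_n\asymp n^{-1/2+(1+H)/(2r)}.$$

Every weak limit of $\pi_n$ has full support. By compactness and the proof of Theorem 2, (4.1) holds for some $C$ and all large $n$, provided only that $a(x,\cdot)\not\equiv a(x+t_0/2,\cdot)$ for each $x$.

The last theorem gives the cost of unrestricted heterogeneity.

**Theorem 4.** *Let $b$ be known, continuous and positive on $I$. Suppose that for some $H\in(0,1)$ its oscillation over an interval $J\subset I$ is $|J|^{H+o(1)}$, uniformly as $|J|\to0$. Then, with $\gamma$ as in (1.1),*

$$\inf_{\bar p}\ \sup_{\mathcal H}E|\bar p-p|=(\log n)^{-\gamma+o(1)},$$

*where the infimum is over all estimators. The estimator $\check p$ attains this rate.*

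For example, the hypothesis holds almost surely with $H=1/2$ if $\log b$ is a Brownian path (Csörgő and Révész, 1981, Chapter 1). If also $\alpha_1=4\alpha_0$, then $\gamma=\log3/\log4$. Rates under heterogeneity with unknown $b$ are not addressed here.

## APPENDIX I: A CHAIN RULE FOR DIFFERENCES

In Appendices I and II, constants implied by $\lesssim$, $\asymp$ and $O$ depend only on $C,r,t_0,t$. "Bounded" and "Lipschitz" refer to such constants. We take $n$ large and put

$$\omega=h^r+\|\Delta B\|,\qquad \varepsilon=\varepsilon_n(b)=h^r/\omega .$$

Since $B$ is Lipschitz, $\omega\lesssim h$.

Cover $I$ by intervals $I_j$ of a common length between $h/2$ and $h$, with neighbours overlapping by half. Let $\chi_j$ be a subordinate smooth partition of unity with $|\chi_j^{(k)}|\lesssim h^{-k}$ for $k\le r$. Let $\Pi_j$ be the least-squares projection on $I_j$ onto polynomials of degree less than $r$, and put $Tu=\sum_j\chi_j\Pi_ju$.

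Whitney's inequality bounds the error of polynomial approximation by the averaged $r$th modulus of smoothness (DeVore and Lorentz, 1993, Chapter 6). It gives $\sum_j\|u-\Pi_ju\|^2_{L^2(I_j)}\lesssim\|\Delta u\|^2$. On $I_j$ we have $Tu-\Pi_ju=\sum_i\chi_i(\Pi_iu-\Pi_ju)$, and $T$ reproduces constants. Equivalence of norms on polynomials therefore gives, for bounded Lipschitz $u$,

$$\|u-Tu\|+h^r\|(Tu)^{(r)}\|\lesssim\|\Delta u\|,\qquad |u-Tu|\lesssim h,\qquad |(Tu)'|\lesssim1.\tag{A.1}$$

Below, a function multiplying a difference is evaluated at $y$.

**Lemma.** *(a) Let $u$ be a bounded Lipschitz vector function with $\|\Delta u\|\lesssim\sigma$, where $h^r\le\sigma\lesssim1$. Let $\Phi$ have bounded derivatives up to order $r$. Then*

$$\|\Delta\Phi(u)-\nabla\Phi(u)\cdot\Delta u\|\lesssim h\sigma^{1-1/r}\le\sigma .$$

*(b) If $\|c\|_r\lesssim1$, then $\|\Delta\int_{t_0}^{\cdot}c\,dB-c\,\Delta B\|\lesssim h\omega^{1-1/r}=\varepsilon^{1/r}\omega$.*

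*Proof.* (a) Put $u_0=Tu$ and $e=u-u_0$. By (A.1) and interpolation between $L^2$ and $W^r$,

$$h^r\|u_0\|_r\lesssim\sigma,\qquad h^r\|u_0\|_{r-1}\lesssim h\sigma^{1-1/r}.\tag{A.2}$$

Within distance $rh$ of $y$, we have $\Phi(u)-\Phi(u_0)=\{\nabla\Phi(u(y))+O(h)\}\cdot e$. The difference of this function is therefore $\nabla\Phi(u)\cdot\Delta e$, up to an error of norm $O(h\sigma)$.

For $\Phi(u_0)$ use

$$\Delta w(y,\delta)=\int_{[0,\delta]^r}w^{(r)}(y+z_1+\dots+z_r)\,dz,$$

which implies $\|\Delta w\|\le h^r\|w^{(r)}\|$. The $r$th derivative of $\Phi(u_0)$ equals $\nabla\Phi(u_0)\cdot u_0^{(r)}$, plus bounded multiples of products of derivatives of $u_0'$ with total order at most $r-2$. Because $u_0'$ is bounded, the Gagliardo–Nirenberg–Moser inequality bounds the $L^2$ norm of each product by a multiple of $\|u_0'\|_{r-2}$ (Taylor, 2011, Chapter 13, section 3). These terms are covered by (A.2). In the leading term, replacing $\nabla\Phi(u_0)$ by $\nabla\Phi(u(y))$ costs $O(h\sigma)$.

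(b) Write

$$\int c\,dB=cB-\int c'\,TB-\int c'(B-TB).$$

Apply (a) to $cB$, noting that $\|\Delta c\|\lesssim h^r$. The difference of the second term has norm $\lesssim h^r\|TB\|_{r-1}$, which is covered by (A.2). That of the third has norm $\lesssim h\|B-TB\|\lesssim h\omega$. ∎

Call a bounded Lipschitz $u$ *controlled*, with bounded coefficient $u^\circ$, if $\|\Delta u-u^\circ\Delta B\|\lesssim\varepsilon^{1/r}\omega$. Then $\|\Delta u\|\lesssim\omega$.

By the lemma, $\Lambda(x,\cdot)$ is controlled with coefficient $a(x,\cdot)$. Bounded Lipschitz functions with $\|\Delta u\|\lesssim h^r$ are controlled with coefficient zero. Averages and smooth functions of controlled functions are controlled, and their coefficients obey the ordinary rules of differentiation. Denominators below stay away from zero, so cutoffs make the lemma applicable to ratios.

## APPENDIX II: PROOF OF THEOREM 3

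We prove (i) and (ii) together. The loss is bounded, so we may assume that $\varepsilon$ is less than a small constant, which also makes $n$ large. Apart from an event of exponentially small probability, the subsamples can be treated as independent Poisson processes.

**Step 1: the first subsample.** The function $W(y)=P(Y>y)$ is controlled with coefficient $-g$, where $g=\int aR\,dx\asymp1$. Also $E\|\Delta(\hat W-W)\|^2\lesssim h/n\le\varepsilon^2\omega^2$. By Markov's inequality, outside an event of probability $O(\varepsilon)$,

$$\|\Delta\hat W+g\,\Delta B\|\lesssim\varepsilon^{1/r}\omega.$$

Condition on such a subsample. Then $\hat\omega\asymp\|\Delta B\|\asymp\omega$ and $\eta\asymp\varepsilon$. By the Cauchy–Schwarz inequality,

$$|\mathcal Lu|\lesssim\|\Delta u\|/\omega,\qquad (\mathcal Lu)(z)=\int\psi_zu\quad\text{with }\|\psi_z\|\lesssim1/\omega.\tag{A.3}$$

For controlled $u$, uniformly in $z$,

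$$(\mathcal Lu)(z)=-\frac{\|\Delta B\|^2}{\hat\omega^2}\int_{t_0}^zg\,u^\circ\,d\pi_n+O(\varepsilon^{1/r}).\tag{A.4}$$

**Step 2: the population criterion.** Fix a pair of strips. Let $M_i,V_i,R_i,g_i$ be the averages of $M,V,R,aR$ over strip $i$. Put $\bar a_i=g_i/R_i$, so that $R_i^\circ=-\bar a_iR_i$.

Define $\Gamma_\mu$ by (3.1) with $G=g_1/g_2$ and $V_i$ in place of their estimators, and put $\mu^0=(M_1,M_2)$. In case (ii) use (3.2), with $G=g_1$ and $\mu^0=M_1$. The point $\mu^0$ is bounded away from the boundary of the parameter set.

Let $U(\mu)=\mathcal L\Gamma_\mu$. Derivatives of $\Gamma_\mu$ in $\mu$ are controlled, so the first two derivatives of $U$ are bounded. We claim that

$$|U(\mu^0)|\lesssim\varepsilon,\qquad |U(\mu)-U(\mu^0)|\gtrsim|\mu-\mu^0|.\tag{A.5}$$

Let $x_i$ be the left end of strip $i$. For $x$ in that strip put $D_x=\Lambda(x,\cdot)-\Lambda(x_i,\cdot)$. By (2.4) and part (b) of the lemma, $D_x/\eta$ is controlled. Hence $\|\Delta D_x\|\lesssim\eta\omega\asymp h^r$. Now

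$$\bar a_i=\int a(x,\cdot)\,e^{-D_x}R(x,t_0)\,dx\Big/\int e^{-D_x}R(x,t_0)\,dx,$$

with integrals over the strip, and $\Gamma_{\mu^0}$ equals $\bar a_1/\bar a_2$ or $\bar a_1$. Part (a) with $\sigma=h^r$ gives $\|\Delta\bar a_i\|+\|\Delta\Gamma_{\mu^0}\|\lesssim h^r$. The first claim follows from (A.3).

For the second, put $d=\mu-\mu^0$ and $u=(\Gamma_\mu-\Gamma_{\mu^0})/|d|$. In case (i),

$$u=\frac{\bar a_1}{\bar a_2}\,\frac{d_2R_1-d_1R_2}{|d|\,R_2(R_1+d_1)}.$$

This is controlled uniformly in $d$, with

$$u^\circ=-\frac{G\,\phi}{(R_1+d_1)^2},\qquad \phi=\frac{d_1\bar a_1R_2-d_2\bar a_2R_1+d_1d_2(\bar a_1-\bar a_2)}{|d|}.$$

In case (ii) the same formula for $u^\circ$ holds with $\phi=\pm\bar a_1$.

In both cases $\phi$ is bounded and Lipschitz, and $\int\phi^2d\pi_n\gtrsim1$. In case (i) this follows from (4.1), because $\phi$ is within $O(\eta)$ of a combination of the functions (2.5) whose coefficient vector has length $\gtrsim1$.

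Let $Z(z)=-\int_{t_0}^zg\,u^\circ d\pi_n$. Then

$$1\lesssim\int\phi\,dZ=\phi(t)Z(t)-\int\phi'Z\lesssim\Big\{Z(t)^2+\int Z^2\Big\}^{1/2}.$$

Together with (A.4), this completes the proof of (A.5).

**Step 3: sampling error.** Put $\xi(\mu)=\mathcal L(\hat\Gamma_\mu-\Gamma_\mu)$. We show that

$$E\sup_\mu\big(|\xi|^2+|\nabla\xi|^2\big)\lesssim\varepsilon,\qquad |E\xi(\mu^0)|\lesssim\varepsilon.\tag{A.6}$$

The cell counts are independent Poisson variables with means $\theta_i=\nu\eta\int_{\rm cell}g_ib\asymp\omega^{-1}\gtrsim h^{-1}$. We have

$$E(1+N_2)^{-1}=(1-e^{-\theta_2})/\theta_2,\qquad E(1+N_2)^{-2}\le\theta_2^{-2}+3\theta_2^{-3}.$$

The ratio $\theta_1/\theta_2$ is a weighted average of the Lipschitz function $G$ over the cell. Hence

$$|E\hat G-G|\lesssim n^{-1/2}=\varepsilon\omega,\qquad {\rm var}\,\hat G\lesssim\omega .$$

These bounds are immediate in case (ii).

Write a $\mu$-derivative of $\hat\Gamma_\mu$, of order at most three, as $\hat G\hat\kappa$, and that of $\Gamma_\mu$ as $G\kappa$. The $\hat V_i$ are independent and unbiased, with variances $\lesssim(n\eta)^{-1}\asymp\varepsilon\omega^2$. The function $\hat\kappa$ is affine in $\hat V_2$, with coefficients that have bounded derivatives in $\hat V_1\ge0$. Taylor's formula gives

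$$E(\hat\kappa-\kappa)^2+|E\hat\kappa-\kappa|\lesssim\varepsilon\omega^2 .$$

Now decompose

$$\hat G\hat\kappa-G\kappa=(\hat G-E\hat G)\hat\kappa+(E\hat G-G)\hat\kappa+G(\hat\kappa-\kappa),$$

and integrate against $\psi_z$. The first term has mean zero. Conditioning on the second subsample and using independence of cells, its variance is

$$\lesssim\omega\,n^{-1/2}\int\psi_z^2\,E\hat\kappa^2\lesssim\varepsilon.$$

The second term has mean square $O(\varepsilon^2)$. The third has mean square $O(\varepsilon)$ and mean $O(\varepsilon)$. Sobolev's inequality on the parameter set, which has dimension at most two, now gives (A.6).

**Step 4: averaging over strips.** Let $\hat\mu$ be the minimiser. Put $d=\hat\mu-\mu^0$, $\hat U=U+\xi$ and $\Xi=\varepsilon+\sup(|\xi|+|\nabla\xi|)$. Since $|\hat U(\hat\mu)|\le|\hat U(\mu^0)|\lesssim\Xi$, (A.5) gives $|d|\lesssim\Xi$. It also shows that $D=\nabla U(\mu^0)$ has least singular value $\gtrsim1$.

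If $\hat\mu$ is interior, then $\nabla\hat U(\hat\mu)^*\hat U(\hat\mu)=0$, where the star denotes the adjoint. Since $\nabla\hat U(\hat\mu)=D+O(\Xi)$, we get $D^*\hat U(\hat\mu)=O(\Xi^2)$. Expanding $\hat U$ yields

$$d=-(D^*D)^{-1}D^*\xi(\mu^0)+O(\varepsilon+\Xi^2).$$

If $\hat\mu$ is on the boundary, then $\Xi\gtrsim1$ and this formula holds trivially.

By (A.6), the error in each strip is thus a centred variable of variance $O(\varepsilon)$, plus a remainder of mean absolute value $O(\varepsilon)$. The centred variables are independent across pairs. Doob's inequality, applied on each half of $[0,t_0]$, gives

$$E\sup_x\Big|\int_0^x(\hat M-M)\Big|\lesssim\eta(L\varepsilon)^{1/2}+\varepsilon+\eta\lesssim\varepsilon .$$

The empirical distribution functions have mean uniform error $O(n^{-1/2})=O(\varepsilon)$. Parts (i) and (ii) follow from (2.1).

**Step 5: the lower bound.** Take a law in $\mathcal P(b,C/2)$. Put $\delta=c_0\varepsilon$, with $c_0$ small, and $w=1/(Q+\delta)$. Replacing $M$ by $M_\delta=M+\delta R(\cdot,t_0)$ leaves $f$ unchanged and turns $a$ into $a(1-\delta w)$. We smooth this curve by setting $\tilde a=a(1-\delta\,Tw)$, with $T$ acting in $y$.

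Both $w(x,\cdot)$ and $\{w(x,\cdot)-w(x',\cdot)\}/|x-x'|$ are controlled. The latter is the product of $\{\Lambda(x,\cdot)-\Lambda(x',\cdot)\}/|x-x'|$ and a smooth function of the two cumulative hazards. By (A.1), their images under $T$ have $W^r$ norm $O(1/\varepsilon)$. So $\tilde a-a$ has $W^r$ norm, and Lipschitz constant in $x$ for that norm, of size $O(c_0)$.

On $[0,t_0]\times I$ define

$$\tilde Q=\exp\Big(-\int_{t_0}^y\tilde a\,dB\Big),\qquad \tilde R=\frac{V(x,t_0)\,\tilde Q}{1-\tilde Q(x,t)},\qquad \tilde f=\tilde a\,b\,\tilde R,\qquad \tilde M=\tilde R(\cdot,t).$$

Keep $\tilde f=f$ for $y\le t_0$. Then $\tilde f$ is a probability density, and for small $c_0$ the resulting law lies in $\mathcal P(b,C)$. The Gram matrix changes by $O(c_0)$, so the same assertion holds for $\mathcal P_n$.

With $w$ in place of $Tw$, these formulae return $f$ and $M_\delta$. Since $\|w-Tw\|\lesssim\omega$,

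$$\|\tilde f(x,\cdot)-f(x,\cdot)\|+|\tilde M(x)-M_\delta(x)|\lesssim\delta\omega=c_0n^{-1/2}.$$

As $f\gtrsim1$ on the rectangle, the $\chi^2$ divergence per observation is $O(c_0^2/n)$. The two samples are therefore within total variation distance $1/2$ for small $c_0$. On the other hand,

$$\tilde p^{-1}-p^{-1}=\delta\Big\{\int R(x,t_0)\,dx+O(\omega)\Big\}\gtrsim\delta,$$

and $p,\tilde p\gtrsim1$. Le Cam's two-point inequality proves (iii). ∎

## APPENDIX III: PROOF OF THEOREM 4

Put $\rho=(\sqrt{\alpha_1}-\sqrt{\alpha_0})/(\sqrt{\alpha_1}+\sqrt{\alpha_0})$. Constants may now depend on $b$, $\mathcal H$ and the auxiliary exponents, but not on $n$ or $k$.

**Upper bound.** Fix $H'\in(H,1)$. For every interval $J\subset I$ and every affine function $\ell$,

$$\sup_J|B-\ell|\gtrsim|J|^{1+H'}.\tag{A.7}$$

To see this, note that the slope $\ell'$ differs from the maximum or the minimum of $b$ on $J$ by at least half the oscillation. By the upper bound on oscillations, half of this gap persists on a subinterval of length $|J|^{1+o(1)}$. Integrating $b-\ell'$ there gives (A.7).

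Let $m_j(y)=p^{-1}E\{A(y)^j1(Y^*>y)\}$. These functions obey the differential equation in (2.2), the density of $Y$ on $I$ is $bm_1$, and $p^{-1}=1+m_0(t)$. Moreover $p\ge1-e^{-\alpha_0B(t)}$.

Let $D_j$ be the difference between the true and fitted $m_j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability at most $2e^{-2\sqrt n}$, we have $|\int_JbD_1|\lesssim n^{-1/4}$ for all $J$. Since $D_1$ is Lipschitz and $b\gtrsim1$, it follows that $\|D_1\|_\infty\lesssim n^{-1/8}$.

There is $K_0\ge1$ such that, for $j\le k$, the sup norms and Lipschitz constants of $D_j$ and of the corresponding difference of the $v_j$ are at most $K_0^k$. Let $j<k$ and $y\in J$. By (2.2), $D_j+D_{j+1}(y)B$ is within $O(K_0^k|J|^2)$ of an affine function on $J$. Thus (A.7) gives

$$|J|^{1+H'}|D_{j+1}(y)|\lesssim\|D_j\|_\infty+K_0^k|J|^2.$$

Put $e_j=K_0^{-k}\|D_j\|_\infty$ and $\theta=(1-H')/2$. Taking $|J|=|I|e_j^{1/2}$, or letting $|J|\to0$ if $e_j=0$, gives $e_{j+1}\lesssim e_j^\theta$. Because $\theta<1$, the constants stay bounded under iteration. Hence $e_j\lesssim n^{-\theta^k/8}$ for $1\le j\le k$.

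The Chebyshev series of $1/\alpha$ on $[\alpha_0,\alpha_1]$, truncated at degree $k-1$, has error $O(\rho^k)$. Its monomial coefficients grow at most exponentially in $k$. Multiplying it by $\alpha$ approximates the constant $1$ by a combination of $\alpha,\dots,\alpha^k$. Therefore, for a constant $K_1$,

$$|\check p-p|\le|D_0(t)|\lesssim\rho^k+K_1^k\,n^{-\theta^k/8}.$$

Take $k=\lfloor\beta\log\log n/\log(1/\theta)\rfloor$ with $\beta<1$. The second term is then smaller than every power of $1/\log n$. Letting $\beta\uparrow1$ and $H'\downarrow H$ gives the upper bound.

**Lower bound.** Fix $H'\in(0,H)$, so that $b$ is Hölder continuous with exponent $H'$. We perturb the distribution of hazards by a polynomial of high degree. We then move the individual curves so that the perturbation barely reaches the first moment.

*Step 1: a linear system.* Let $P_j$ be the orthonormal Legendre polynomials on $[\alpha_0,\alpha_1]$. In this basis, multiplication by $\alpha$ is a bounded tridiagonal matrix $\mathcal J$. Put $c_j=\int P_j(\alpha)\alpha^{-1}d\alpha$. Rodrigues' formula, integration by parts and Laplace's method give

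$$|c_j|\asymp(j+1)^{1/2}\int_{\alpha_0}^{\alpha_1}\Big\{\frac{(\alpha-\alpha_0)(\alpha_1-\alpha)}{(\alpha_1-\alpha_0)\alpha}\Big\}^j\frac{d\alpha}{\alpha}\asymp\rho^j,$$

since the expression in braces has a nondegenerate maximum equal to $\rho$.

For a small constant $h_*$, define

$$h_{k-1}=h_*,\qquad h_j^{1-H'}=h_{j+1}^2/h_*\quad(0\le j<k-1).$$

Solving this linear recursion for the logarithms shows that $h_j\le h_{j+1}$ and

$$\log(1/h_0)\asymp\{2/(1-H')\}^k.\tag{A.8}$$

Define $\tau(y),u(y)\in\ell^2$ as follows. Put $F=-b\,\mathcal J\tau$ and $\tau_j(t_0)=1(j=k)$, and require

$$\begin{gathered}\tau'=F+u,\\ u_j'=-2\tau_j'/h_j-\tau_j/h_j^2,\quad u_j(t_0)=-F_j(t_0)\qquad(j<k),\\ u_k=-\sum_{j<k}c_ju_j/c_k,\qquad u_j=0\quad(j>k).\end{gathered}$$

This is a linear differential equation with bounded continuous coefficients, so it has a unique solution on $I$.

*Step 2: bounds uniform in $k$.* Extend $F$ as a constant to the left of $t_0$, and put $\kappa(s)=(1-s)e^{-s}$. Then $\int_0^\infty\kappa=0$ and $\int_0^\infty\kappa'=-1$. Solving the equations with $j<k$ gives

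$$\tau_j(y)=\int_0^\infty\kappa(s/h_j)\{F_j(y-s)-F_j(y)\}\,ds,$$

and the same formula for $h_j\tau_j'$ with $\kappa'$ in place of $\kappa$.

Let $[\,\cdot\,]$ denote the supremum of the absolute value, or of the $\ell^2$ norm, over $[t_0,y]$. Hölder continuity of $b$ gives

$$N_j:=\frac{[\tau_j]}{h_j^2}+\frac{[\tau_j']}{h_j}\lesssim\sum_{|i-j|\le1}\big(h_j^{H'-1}[\tau_i]+[\tau_i']\big).$$

By the choice of scales, each summand with $i<k$ is at most $2h_*N_i$. Put $N=\max_{j<k}\rho^{-2(k-j)}N_j$. With constants independent of $h_*$,

$$N\lesssim h_*N+h_*^{H'-1}[\tau_k]+[\tau_k'].$$

For $j<k$ we also have

$$|u_j|\le|\tau_j'|+|F_j|\lesssim h_*\rho^{2(k-j)}N+1(j=k-1)\,|\tau_k|.$$

Since $|c_j/c_k|\asymp\rho^{j-k}$, it follows that $[u]+[\tau']\lesssim h_*N+[\tau]$.

Fix $h_*$ small enough to absorb the terms $h_*N$. Then $N+[\tau']\lesssim[\tau]$, and Gronwall's inequality gives $[\tau]+N\lesssim1$. In addition $|u_j'|\le2N_j\lesssim\rho^{2(k-j)}$ for $j<k$, so $|u_k'|\lesssim1$. Thus, on all of $I$,

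$$[\tau]+[u]+[u']\lesssim1,\qquad |\tau_0|\lesssim h_0^2.\tag{A.9}$$

*Step 3: two populations.* Write $\tau(y,\alpha)=\sum_j\tau_j(y)P_j(\alpha)$, and define $u(y,\alpha)$ likewise. Then $\partial_y\tau=-\alpha b\tau+u$, so

$$\tau(y,\alpha)=e^{-\alpha B(y)}P_k(\alpha)+\int_{t_0}^ye^{-\alpha\{B(y)-B(s)\}}u(s,\alpha)\,ds.$$

A polynomial of degree $k$ with unit $L^2$ norm is uniformly $O(k)$, and its derivative is $O(k^3)$. By (A.9), therefore, $\tau$, $u$ and their first partial derivatives are $O(k^3)$.

Put $\zeta=c_*k^{-3}$, with $c_*$ small, and define

$$q_0=e^{-\alpha B(y)},\qquad q_1=q_0+\zeta\tau/\alpha,\qquad \varphi(y,\alpha)=-\zeta\int_{\alpha_0}^\alpha u(y,z)\,\frac{dz}{z}.$$

Then $q_1\gtrsim1$. The function $\varphi$ vanishes at both $\alpha_0$ and $\alpha_1$, because $\sum_jc_ju_j=0$. Moreover,

$$\partial_yq_1+\partial_\alpha\varphi=-\alpha b\,q_1.\tag{A.10}$$

The velocity $\varphi/q_1$ and its first partial derivatives are $O(c_*)$. Hence the solutions of $A'=(\varphi/q_1)(y,A)$ remain in $[\alpha_0,\alpha_1]$ and satisfy $|A'|,|A''|\le C$.

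In population $i\in\{0,1\}$, let $Y^*>t_0$ and let $A(t_0)$ have density proportional to $q_i(t_0,\cdot)$. The curves are constant in population $0$ and follow the above flow in population $1$. Give both populations the same onset law, independent of $(A,Y^*)$. Both belong to $\mathcal H$. By (A.10) and the method of characteristics, the subdensity of $A(y)$ among individuals still at risk is $q_i(y,\cdot)/\int q_i(t_0,\alpha)\,d\alpha$.

The unnormalised event densities $b\int\alpha q_i\,d\alpha$ are bounded away from zero. They differ by a constant multiple of $\zeta b\tau_0$, which is $O(h_0^2)$. The total masses $\int q_i(t_0,\alpha)\,d\alpha$ differ by $\zeta c_k$.

Choose the least $k$ with $h_0^2\le n^{-1}$. The $\chi^2$ divergence per observation is then $O(n^{-2})$, so the two samples are asymptotically indistinguishable. Their values of $p$ satisfy

$$|p_1-p_0|\gtrsim k^{-3}\rho^k-O(n^{-1}).$$

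By (A.8), $k=\log\log n/\log\{2/(1-H')\}+O(1)$. Applying the two-point inequality and letting $H'\uparrow H$ completes the proof. ∎
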